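# Adversarially Robust Summaries under $d$ Knapsack Constraints: The Optimal Loss Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Mitrović, Yaroslavtsev and Zhou (KDD 2019) showed that monotone submodular maximization under $d$ knapsack constraints with budget $K$ admits a summary of $\tilde O(K+m)$ items that retains an $\Omega(1/d)$-approximation after any $m$ removals. They asked how good a summary of this size can be.

We improve the dependence on $d$ exponentially and prove a matching lower bound. For every fixed $\lambda>1$, a deterministic algorithm keeps at most $\lambda(K+m)$ items and loses a factor of $(1+o(1))\log_\lambda d$. This is optimal including the leading constant, even for additive objectives. For summaries of size $\tilde O(K+m)$, the best approximation is $\Theta(\log\log d/\log d)$.

We also obtain an $\Omega(1/\log d)$-approximation from $O(K+m)$ items in one pass. The working memory is $O(K+m)$ items when all costs are $O(K/\log d)$. For arbitrary costs it is exponential in a power of $d$, which cannot be avoided.

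## 1 Introduction

Choosing a few valuable items from a large collection is often modeled as maximizing a monotone submodular function. Limits on money, time or space then become knapsack constraints. When items can be withdrawn after the data has been processed, one keeps a *summary*: a small subset of the data that still contains a good solution whichever items disappear.

Avdiukhin, Mitrović, Yaroslavtsev and Zhou [AMYZ19] constructed the first such summaries for knapsack constraints. Their summaries have nearly optimal size, but their guarantee decays linearly in the number of constraints. In this paper we show that the right rate of decay is logarithmic, and we determine how it trades off against the size of the summary.

### 1.1 Adversarially Robust Monotone Submodular Maximization

Let $V$ be a set of $n$ items and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, given by a value oracle. We write $f(e\mid X)=f(X\cup\{e\})-f(X)$.

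Item $e$ has cost $c_a(e)$ in knapsack $a\in[d]$, and $c_a(X)=\sum_{e\in X}c_a(e)$. We use the normalization of [AMYZ19], in which all costs are at least $1$ and all budgets equal $K$. A set $X$ is *feasible* if $c_a(X)\le K$ for all $a$. For $U\subseteq V$, let $\mathrm{opt}(U)$ be the largest value of a feasible subset of $U$.

**Problem 1.1 (ARMSM under knapsack constraints [AMYZ19]).** Given $m$, find a small summary $S\subseteq V$ such that
$$\mathrm{opt}(V\setminus E)\le\Gamma\cdot\mathrm{opt}(S\setminus E)\qquad\text{for every }E\subseteq V\text{ with }|E|\le m.$$
We then say that $S$ has *loss* $\Gamma$, or gives a $1/\Gamma$-approximation.

The removed set $E$ may depend on $S$. Any constant loss requires $\Omega(K+m)$ items in the worst case. The main theorem of [AMYZ19] gives loss $O(d)$ with $\tilde O(K+m)$ items.

### 1.2 Our Theoretical Results

**Optimal summaries.** In the next two theorems, the $O(1)$ terms are uniform over all $\lambda\ge\lambda_0$, for any fixed $\lambda_0>1$.

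**Theorem 1.2 (ARMSM under $d$ knapsack constraints).** *For every $\lambda>1$, a deterministic algorithm outputs a summary of at most $\lambda(K+m)$ items with loss at most*
$$\log_\lambda d+\log_\lambda\log_2(2d)+O(1).$$
*For fixed $d$ it runs in polynomial time (Theorem 3.2).*

**Theorem 1.3 (Lower bound).** *For every $\lambda>1$ and $d\ge64$, there is an instance with an additive objective on which every summary of at most $\lambda(K+m)$ items has loss at least*
$$\log_\lambda d-\log_\lambda\log_2 d-O(1).$$
*In this instance $K$, $m$ and $n$ are polynomial in $d$.*

**Corollary 1.4.** *As $d\to\infty$, the best approximation that can be guaranteed in terms of $d$ is as follows.*

| Summary size | Best approximation |
|---|---|
| $\lambda(K+m)$, fixed $\lambda>1$ | $(1+o(1))\ln\lambda/\ln d$ |
| $\tilde O(K+m)$ | $\Theta(\log\log d/\log d)$ |
| $d^{\varepsilon}(K+m)$, fixed $0<\varepsilon\le1$ | $\Theta(\varepsilon)$ |

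The second row answers, up to a constant factor, the question raised in the conclusion of [AMYZ19].

**Streaming algorithms.** The algorithm of [AMYZ19] reads its input once, while that of Theorem 1.2 uses random access. The exponential improvement can also be obtained in one pass.

**Theorem 1.5 (One-pass ARMSM).** *A deterministic one-pass algorithm outputs a summary of at most $4(K+m)$ items with loss $O(\log 2d)$. If no cost exceeds $K/(2\log_2(2d))$, it holds $O(K+m)$ items at all times. For arbitrary costs it holds at most $(m+1)(2dK)^{O(d^2\log 2d)}$ further items during the pass.*

For arbitrary costs, this working memory is independent of $n$ and polynomial for fixed $d$. It is larger than the $\tilde O(K^2+mK)$ items that [AMYZ19] hold before their pruning step. A large increase is necessary: loss $O(\log d)$ in one pass requires $2^{\Omega(d/\log d)}$ bits even without removals (Proposition 5.3).

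### 1.3 Previous Work

Mirzasoleiman, Karbasi and Krause [MKK17] obtain robustness by keeping $m+1$ disjoint solutions, which multiplies the summary size by $m$. Under a cardinality constraint $k$, Mitrović et al. [MBNTC17] reduce the size to $\tilde O(k+m)$, using the partitions and buckets of Bogunovic et al. [BMSC17]. Feldman et al. [FNSZ20] exceed the ratio $1/2$ with $\tilde O(mk)$ items. Another line of work [KZK18, DFLNZ22, ZTG22] assumes that $E$ is chosen without seeing the summary.

For knapsack constraints, [AMYZ19] combine partitions and buckets with the rule of Yu, Xu and Cui [YXC18], which charges each item its largest cost. Cui, Han and Huang [CHH24] give a robust streaming algorithm that also covers non-monotone objectives, where its ratio is $1/(6.82+2.63d)-\varepsilon$. All published guarantees we know for summaries of near-linear size lose a factor $\Omega(d)$.

Without removals, the optimal one-pass ratio for a single knapsack is $1/2$ [FNSZ20, HMM26]. Offline, $1-1/e-\varepsilon$ is achievable for fixed $d$ [KST13], and for any $d$ when costs are sufficiently small [AG12].

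## 2 Techniques

As is standard for multiple knapsacks [KST13], we treat large and small items separately. A feasible set contains only $O(d\log d)$ large items.

**Large items.** A stored solution is fragile if a few of its items carry most of its value. We therefore store sets that maximize $f(A)/(1+\log_\lambda|A|)$ instead of $f(A)$. Maximality bounds the value of every subset of $A$, so removing a $1/\lambda$ fraction of $A$ leaves value at least this ratio. If we store more than $\lambda m$ items in disjoint sets, some set loses at most that fraction. Large items from different sets are never combined, so conflicts between them do not matter.

**Small items.** We collect small items in buckets with a value threshold, as in [BMKK14, MBNTC17, AMYZ19], with two changes.

First, each bucket prices the knapsacks by exponential weights, as in [AAP93, AG12]. This avoids the factor $d$ that comes from charging the largest cost.

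Second, buckets overlap. An item enters just enough buckets for its total contribution to reach the threshold. All items stored at one threshold then contribute equally up to a factor of two, so the adversary has no especially good target.

**Lower bound.** We use the knapsacks to create many mutually exclusive groups of about $d/\log d$ items, with roughly harmonic values. The adversary removes the best $1/\lambda$ fraction of what the summary keeps from each group. This leaves value about $\ln\lambda$, while an untouched group is worth about $\ln d$.

## 3 Summary Algorithms

We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. We discard items that are infeasible on their own or have $f(e)=0$.

Let $k$ be an integer with $1\le k\le K$ that bounds the cardinality of feasible sets. In this section $k=\min\{\lfloor K\rfloor,n\}$, and in Section 4 $k=\lfloor K\rfloor$. Put
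$$\eta=2\log_2(2d),\qquad D=\min\{k,\lfloor d\eta\rfloor\}.$$

An item is *small* if $c_a(e)\le K/\eta$ for all $a$, and *large* otherwise. The two classes are denoted $V_{\rm sm}$ and $V_{\rm lg}$. A feasible set has fewer than $\eta$ items of cost above $K/\eta$ in each knapsack, so it has at most $D$ large items.

All proofs for this section are in Appendix A.

### 3.1 Large Items

We begin with the simpler case in which all items are large. Let $\pi(0)=0$ and $\pi(s)=1+\log_\lambda s$ for $s\ge1$. For nonempty $U\subseteq V_{\rm lg}$, define
$$\rho(U)=\max\left\{\frac{f(A)}{\pi(|A|)}:\ \emptyset\ne A\subseteq U,\ A\text{ feasible}\right\},$$
and let $\rho(\emptyset)=0$. A set attaining the maximum is a *block* of $U$. It can be found by enumerating $n^{O(D)}$ sets.

> **Algorithm 1: AlgBlock$(U,\lambda)$.**
> 1. Set $S\leftarrow\emptyset$.
> 2. While $|S|\le\lambda m$ and $S\ne U$, add a block of $U\setminus S$ to $S$.
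> 3. Return $S$.

**Theorem 3.1.** *On a ground set $U\subseteq V_{\rm lg}$, AlgBlock returns a summary of at most $\lambda m+D$ items with loss at most $2+\log_\lambda D$.*

The proof applies to any subadditive objective and any downward-closed family of sets of size at most $D$.

### 3.2 Small Items

For a set $B$ and an item $e$, define weights, a potential and a price:
$$w_a(B)=2^{\eta c_a(B)/K},\qquad \Phi(B)=\sum_{a}w_a(B),\qquad y_a(B)=\frac{w_a(B)}{\Phi(B)},\qquad p(e\mid B)=\sum_a y_a(B)\frac{c_a(e)}K .$$

A *pool* with threshold $\theta>0$ and width $b$ is a list of sets of small items, called *buckets*. It starts with $b$ empty buckets. A bucket $B$ is *open* if $f(B)<\theta$, and *closed* otherwise.

For a small item $e$ not in the pool, its *gain* at an open bucket $B$ is
$$g(e,B)=\begin{cases}\min\{f(e\mid B),\theta\}&\text{if }f(e\mid B)\ge3\theta\,p(e\mid B),\\0&\text{otherwise.}\end{cases}$$
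The pool *accepts* $e$ if its gains at the open buckets sum to at least $\theta$. Otherwise it *rejects* $e$.

> **Algorithm 2: Inserting an accepted item $e$ into a pool.**
> 1. Scan the open buckets in order, adding $e$ to each one at which it has positive gain. Stop as soon as the gains collected sum to at least $\theta$.
> 2. For each bucket that has just closed, append an empty bucket to the list.

Thus a pool always has exactly $b$ open buckets. Since $p(e\mid\emptyset)\le1/\eta\le1/2$, an empty pool accepts $e$ whenever $\theta\le f(e)/2$.

A pool needs only $O(1)$ numbers per item. We record the number of buckets, the insertion order, and the index of the last bucket that each item entered. Any single bucket can then be rebuilt by replaying the items in order.

### 3.3 $d$ Knapsack Constraints

The full algorithm lets blocks and pools share one size budget. It takes a block when the best ratio is high compared with the current threshold. Otherwise it fills the current pool, and it lowers the threshold when neither step is possible.

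> **Algorithm 3: AlgSummary$(\lambda)$.**
> 1. Set $\kappa\leftarrow2\lambda/(\lambda-1)$, $S\leftarrow\emptyset$ and $\theta\leftarrow k\max_e f(e)$. Start a pool with threshold $\theta$ and width $k$.
> 2. While $|S|\le\lambda m+(\lambda-1)k$ and $S\ne V$, perform the first step that applies:
>    - **(a)** If $\rho(V_{\rm lg}\setminus S)\ge\theta/\kappa$, add a block of $V_{\rm lg}\setminus S$ to $S$.
>    - **(b)** If the current pool accepts some $e\in V_{\rm sm}\setminus S$, insert $e$ into the pool and add it to $S$.
>    - **(c)** Set $\theta\leftarrow\min\{\theta/2,\ k\max_{e\notin S}f(e)\}$. Start a new pool with threshold $\theta$ and width $k$.
> 3. Return $S$.

**Theorem 3.2.** *AlgSummary returns at most $\lambda(k+m)$ items and has loss at most*
$$\Gamma=\log_\lambda D+2+\frac{20\lambda}{\lambda-1}.$$
*It uses $n^{O(D)}\,\mathrm{poly}(d)$ oracle calls and operations on reals. For fixed $d$, once $E$ is revealed, a feasible $Z\subseteq S\setminus E$ with $\mathbb E f(Z)\ge\mathrm{opt}(V\setminus E)/(\Gamma+1)$ can be found in randomized polynomial time.*

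Theorem 1.2 follows because $D\le2d\log_2(2d)$. Since also $D\le K$, the choice $\lambda=2$ gives loss $O(\log 2K)$ for any number of knapsacks.

## 4 Streaming Algorithm

For small items, we run one pool for every threshold $2^i$ and keep only the items stored at the highest thresholds. For large items, we first build an intermediate set whose size does not depend on $n$, and then compress it with AlgBlock.

The intermediate set comes from replacing the knapsacks by a family of partition matroids, in the spirit of [GNR16], and applying [CK15, MKK17] to each.

**Lemma 4.1.** *A deterministic one-pass algorithm holding $(m+1)(2dK)^{O(d^2\log 2d)}$ items outputs a set $W\subseteq V_{\rm lg}$ such that $\mathrm{opt}(V_{\rm lg}\setminus E)\le8\,\mathrm{opt}(W\setminus E)$ whenever $|E|\le m$.*

> **Algorithm 4: AlgStream.**
> 1. Set $N\leftarrow2(k+m)$, $R\leftarrow\emptyset$ and $\varphi\leftarrow0$. For each $\theta\in\{2^i:i\in\mathbb Z\}$, let $P_\theta$ be an empty pool with threshold $\theta$ and width $b=k+2N$.
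> 2. Pass each large item to the algorithm of Lemma 4.1. For each small item $e$:
>    - **(a)** Offer $e$ to the pools $P_\theta$ with $\theta>\varphi$, in decreasing order of $\theta$. If one accepts, insert $e$ into the first that does, add $e$ to $R$, and call that $\theta$ the *level* of $e$.
>    - **(b)** If $|R|>N$, remove an item of lowest level from $R$ and set $\varphi$ to that level.
> 3. Return $S=R\cup\text{AlgBlock}(W,2)$.

Only nonempty pools with $\theta>\varphi$ are kept in memory. No pool with $\theta>bf(e)$ accepts $e$, and every empty pool with $\theta\le f(e)/2$ does. Hence step 2(a) needs only $O(N)$ offers.

**Lemma 4.2.** *At the end of the stream, $\mathrm{opt}(V_{\rm sm}\setminus E)\le(241+48\eta)\,\mathrm{opt}(R\setminus E)$ whenever $|E|\le m$.*

Appendix B proves both lemmas and derives Theorem 1.5.

## 5 Lower Bounds

Call a system of knapsacks *$(G,r)$-exclusive* if its items form $G$ disjoint groups of $r$ items each, and a set is feasible exactly when it lies within one group.

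**Lemma 5.1.** *Let $\lambda>1$ and $m\ge1$, and consider a $(G,r)$-exclusive system with budget $K$ and $G>m$. Put $\mu=\lambda(1+K/m)$. There is an additive objective for which every summary of at most $\lambda(K+m)$ items has loss at least $\log_\mu\big(1+(1-1/\lambda)r\big)$.*

**Lemma 5.2.** *For all integers $q,r\ge1$, $d\ge2qr$ and $K\ge r^2$, there is a $(2^q,r)$-exclusive system of $d$ knapsacks with budget $K$ and positive integer costs.*

These two lemmas give Theorem 1.3. The bound holds for every subset of $V$ of the given size, so neither randomization nor unbounded computation helps.

The same system explains the working memory in Theorem 1.5. The following observation is a knapsack counterpart of a lower bound of Feldman et al. [FNSZ22] for matroid intersection.

**Proposition 5.3.** *A one-pass algorithm with loss $O(\log d)$ on all instances needs $2^{\Omega(d/\log d)}$ bits of memory, even when $m=0$ and $K=O(\log^2d)$.*

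The proofs, including that of Corollary 1.4, are in Appendix C.

## 6 Conclusion

The optimal loss of an adversarially robust summary of size $\lambda(K+m)$ under $d$ knapsack constraints is $\log_\lambda d$, up to an additive $\log_\lambda\log d+O(1)$. Logarithmic loss with a linear-size summary is also achievable in one pass.

Two questions remain. One is whether the additive $\log\log d$ gap can be closed. The other is whether a one-pass algorithm with memory independent of $n$ can attain the optimal leading constant. We have not optimized the constants that govern small values of $d$.

## A Missing Proofs from Section 3

We repeatedly use that $f$ is subadditive. Subsets of feasible sets are feasible, so $\mathrm{opt}$ is subadditive as well.

**Lemma A.1.** *If $A$ is a block of $U$ and $|A\cap E|\le|A|/\lambda$, then $f(A\setminus E)\ge\rho(U)$.*

*Proof.* The set $A\cap E$ is a feasible subset of $U$, so $f(A\cap E)\le\rho(U)\,\pi(|A\cap E|)$. This also holds when $A\cap E$ is empty. By subadditivity,
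$$f(A\setminus E)\ge f(A)-f(A\cap E)\ge\rho(U)\big(\pi(|A|)-\pi(|A\cap E|)\big).$$
If $A\cap E=\emptyset$, the last factor is $\pi(|A|)\ge1$. Otherwise it is $\log_\lambda(|A|/|A\cap E|)\ge1$. ∎

**Proof of Theorem 3.1.** A block has at most $D$ items, which gives the size bound. If $S=U$, the loss is $1$.

Otherwise $|S|>\lambda m$. The chosen blocks partition $S$, so one of them, say $A$, satisfies $|A\cap E|\le|A|/\lambda$. It is a block of a superset of $U\setminus S$, and $\rho$ is monotone. Lemma A.1 therefore gives $\mathrm{opt}(S\setminus E)\ge\rho(U\setminus S)$. Hence
$$\mathrm{opt}(U\setminus E)\le\mathrm{opt}(S\setminus E)+\pi(D)\,\rho(U\setminus S)\le(2+\log_\lambda D)\,\mathrm{opt}(S\setminus E).\qquad∎$$

Next we establish three properties of a pool with threshold $\theta$ and width $b$:

1. Its buckets are feasible (Lemma A.2).
2. If many of its items survive, some bucket remains valuable (Lemma A.3).
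3. The items it rejects contain no valuable feasible set (Lemma A.4).

**Lemma A.2.** *Every open bucket $B$ satisfies $\Phi(B)\le d\exp(\eta/3)$. Every bucket, open or closed, is feasible.*

*Proof.* Suppose $e$ is added to $B$. Since $e$ is small, $\eta c_a(e)/K\in[0,1]$, and $2^x\le1+x$ on this interval. Since its gain is positive, $p(e\mid B)\le f(e\mid B)/(3\theta)$. Thus
$$\Phi(B\cup\{e\})\le\Phi(B)\big(1+\eta\,p(e\mid B)\big)\le\Phi(B)\exp\!\left(\frac{\eta f(e\mid B)}{3\theta}\right).$$
Starting from $\Phi(\emptyset)=d$, we get $\Phi(B)\le d\exp(\eta f(B)/(3\theta))$. This proves the first claim.

A closed bucket is an open bucket plus one small item, and that item at most doubles $\Phi$. Using $2d=2^{\eta/2}$ and $\exp(1/3)<\sqrt2$, every bucket satisfies
$$2^{\eta c_a(B)/K}\le\Phi(B)\le2d\exp(\eta/3)\le2^\eta .$$
Hence $c_a(B)\le K$ for all $a$. ∎

**Lemma A.3.** *Suppose $t$ items have been inserted into the pool. Then at most $2t$ buckets are closed. For every set $U$ of inserted items, some bucket $B$ satisfies*
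$$f(B\cap U)\ge\frac{\theta\,|U|}{b+2t}.$$

*Proof.* Each gain is at most $\theta$, so the gains collected in one insertion sum to a value in $[\theta,2\theta)$.

The gains collected at a closed bucket $B$ sum to at least $\theta$. Indeed, either one of them equals $\theta$, or none was truncated and they sum to $f(B)\ge\theta$. So at most $2t$ buckets are closed, and there are at most $b+2t$ buckets in all.

By submodularity, $f(B\cap U)$ is at least the sum of the marginal values that the items of $B\cap U$ had on entering $B$. Each of these is at least the corresponding gain. Summing over the buckets gives $\sum_B f(B\cap U)\ge\theta|U|$, and the claim follows by averaging. ∎

**Lemma A.4.** *Let $O$ be a feasible set of small items.*

1. *If $b\ge k$ and the pool in its current state rejects every item of $O$, then $f(O)\le5\theta$.*
2. *Suppose $t$ items have been inserted so far and $b\ge k+2t$. If every item of $O$ has been rejected at some moment, then $f(O)\le(5+\eta)\theta$.*

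*Proof.* Assume $O\ne\emptyset$. In both cases there are $k$ buckets that are open now, and that existed and were open at each rejection. In the first case any $k$ open buckets will do. In the second case, Lemma A.3 shows that at least $k$ of the initial buckets are still open.

For such a bucket $B$ and $o\in O$, let $B_o\subseteq B$ be its content when $o$ was rejected. Each $o$ had total gain below $\theta$, and $|O|\le k$. So one of these $k$ buckets satisfies
$$\sum_{o\in O}g(o,B_o)<\theta.$$
Fix this bucket. None of these gains is truncated, so the definition of $g$ gives
$$f(o\mid B_o)\le g(o,B_o)+3\theta\,p(o\mid B_o).$$

Put $Y=\sum_a\max_{o\in O}y_a(B_o)$. Since $c_a(O)\le K$ for all $a$, we have $\sum_{o}p(o\mid B_o)\le Y$. By monotonicity, submodularity and $f(B)<\theta$,
$$f(O)\le f(B)+\sum_{o\in O}f(o\mid B_o)\le(2+3Y)\,\theta. \tag{1}$$

In the first case all $B_o$ equal $B$, so $Y=1$ and (1) gives the claim.

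In the second case, let $\emptyset=B^0,B^1,\dots,B^s=B$ be the successive contents of the bucket. The weights and the potential never decrease, so
$$y_a(B^j)-y_a(B^{j-1})\le\frac{w_a(B^j)-w_a(B^{j-1})}{\Phi(B^j)},$$
and the right side is nonnegative. Thus $\max_j y_a(B^j)$ is at most $y_a(\emptyset)$ plus the sum of these right sides over $j$. Summing over $a$, and using $1-1/x\le\ln x$ and Lemma A.2, we obtain
$$Y\le1+\sum_{j=1}^s\left(1-\frac{\Phi(B^{j-1})}{\Phi(B^j)}\right)\le1+\ln\frac{\Phi(B)}d\le1+\frac\eta3 .$$
Substituting in (1) completes the proof. ∎

We now analyze AlgSummary.

**Lemma A.5.** *AlgSummary stops after $O(n\log 2k)$ iterations. Throughout its execution, $\mathrm{opt}(V_{\rm sm}\setminus S)\le10\,\theta$.*

*Proof.* Steps (a) and (b) enlarge $S$. Consider consecutive executions of step (c), and let $e$ maximize $f(e)$ outside $S$. After the first execution, $\theta\le kf(e)$. After $\lceil\log_2k\rceil+1$ more, $\theta\le f(e)/2$ and the current pool is empty.

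At that point, if $e$ is large, then $\rho(V_{\rm lg}\setminus S)\ge f(e)\ge\theta/\kappa$. If $e$ is small, the pool accepts it. In either case step (c) is not executed next, which bounds the number of iterations.

For the invariant, note that $\mathrm{opt}(V_{\rm sm}\setminus S)\le k\max_{e\notin S}f(e)$ whenever $S\ne V$. So the invariant holds initially, and enlarging $S$ preserves it. When step (c) begins, the current pool rejects all of $V_{\rm sm}\setminus S$. Lemma A.4(1) then gives $\mathrm{opt}(V_{\rm sm}\setminus S)\le10\cdot(\theta/2)$. The invariant therefore holds for either value in the minimum. ∎

The quantity $\max\{\rho(V_{\rm lg}\setminus S),\ \theta/\kappa\}$ never increases. Let $\sigma>0$ be its value at the start of the last iteration.

**Lemma A.6.** *Suppose AlgSummary returns $S\ne V$, and let $|E|\le m$. Then some chosen block or some bucket $X$ satisfies $f(X\setminus E)\ge\sigma$.*

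*Proof.* Suppose not. We bound the number of surviving items.

When a block is chosen, the maximum above is attained by $\rho$, so the block has ratio at least $\sigma$. By Lemma A.1, each block must lose more than a $1/\lambda$ fraction of its items. Hence
$$|(S\cap V_{\rm lg})\setminus E|\le(1-1/\lambda)\,|S\cap V_{\rm lg}|. \tag{2}$$

When a small item is inserted, the maximum is attained by $\theta/\kappa$. So the nonempty pools have thresholds $\theta_i\ge\kappa\sigma$. Successive thresholds differ by a factor of at least two, so $\sum_i\sigma/\theta_i\le2/\kappa$.

Let pool $i$ hold $t_i$ items. Applying Lemma A.3 to its surviving items shows that there are at most $(k+2t_i)\sigma/\theta_i$ of them. Summing over the pools and using $2/\kappa=1-1/\lambda$,
$$|(S\cap V_{\rm sm})\setminus E|\le\frac{2k}\kappa+\frac2\kappa\sum_it_i=(1-1/\lambda)\big(k+|S\cap V_{\rm sm}|\big). \tag{3}$$

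Adding (2) and (3) gives $|S|-m\le(1-1/\lambda)(|S|+k)$, that is, $|S|\le\lambda m+(\lambda-1)k$. Since $S\ne V$, the loop would not have stopped, a contradiction. ∎

**Proof of Theorem 3.2.** The last iteration starts with at most $\lambda m+(\lambda-1)k$ items and adds at most $k$. So $|S|\le\lambda(k+m)$. The running time follows from Lemma A.5 and the enumeration of blocks.

If $S=V$, the loss is $1$. Otherwise, the definition of $\sigma$ and Lemma A.5 give
$$\mathrm{opt}(V_{\rm lg}\setminus S)\le\pi(D)\,\sigma,\qquad \mathrm{opt}(V_{\rm sm}\setminus S)\le10\kappa\sigma .$$
By subadditivity,
$$\mathrm{opt}(V\setminus E)\le\mathrm{opt}(S\setminus E)+\big(\pi(D)+10\kappa\big)\sigma. \tag{4}$$
Blocks and buckets are feasible subsets of $S$, so Lemma A.6 gives $\sigma\le\mathrm{opt}(S\setminus E)$. The loss is at most $1+\pi(D)+10\kappa=\Gamma$.

To find $Z$, we use the following result of [KST13]. For fixed $d$ and $\varepsilon>0$, monotone submodular maximization under $d$ knapsacks has a randomized polynomial-time algorithm with expected ratio $1-1/e-\varepsilon$.

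Run it on $S\setminus E$ with $\varepsilon=0.1$. Let $Z$ be the best among its output and the sets $X\setminus E$, over all blocks and buckets $X$. Then $\mathrm{opt}(S\setminus E)\le2\,\mathbb Ef(Z)$, which suffices if $S=V$. If $S\neq V$, then also $\sigma\le f(Z)$, and (4) gives the claim. ∎

## B Missing Proofs from Section 4

We use the following result of Chakrabarti and Kale.

**Theorem B.1 ([CK15]).** *For a monotone submodular function and a matroid, there is a deterministic one-pass algorithm whose stored items always form an independent set $I$. At all times, $f(I)\ge f(J)/4$ for every independent set $J$ of items read so far.*

**Proof of Lemma 4.1.** The *type* of a large item is its cost vector with each entry rounded up to a multiple of $1/D$. There are at most $(KD+1)^d$ types. A *pattern* is a multiset of at most $D$ types whose sum is at most $K$ in every coordinate.

Each pattern defines a partition matroid on $V_{\rm lg}$, in which a set is independent if it uses each type at most as often as the pattern does. To this family we add the uniform matroid of rank one. The family has $(2dK)^{O(d^2\log 2d)}$ matroids. Each has rank at most $D$, and all of their independent sets are feasible.

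We claim that every feasible $O\subseteq V_{\rm lg}$ has a subset $O'$ with $f(O')\ge f(O)/2$ that is independent in one of these matroids. This is clear if $|O|\le1$. Otherwise take distinct $o,o'\in O$. By subadditivity, one of $O\setminus\{o\}$ and $O\setminus\{o'\}$ has value at least $f(O)/2$; call it $O'$. All costs are at least $1$, so $c_a(O')\le K-1$ for every $a$. Rounding adds at most $|O'|/D\le1$, so the types of $O'$ form a pattern.

For each matroid we chain $m+1$ copies of the algorithm of Theorem B.1, as in [MKK17]. The first copy reads the large items of the stream. Any item that a copy rejects or evicts is passed to the next copy. Let $W$ be the union of the final sets of all copies in all chains. The memory bound follows.

Fix $E$. Let $O$ attain $\mathrm{opt}(V_{\rm lg}\setminus E)$, and consider the chain of a matroid in which $O'$ is independent. Its $m+1$ final sets are disjoint, so the set of some copy avoids $E$. This copy has read every large item except those held by earlier copies.

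For the analysis, continue its run on the items held by earlier copies that are not in $E$. It has then read all of $O'$. It holds a feasible subset of $W\setminus E$ of value at least $f(O')/4\ge f(O)/8$. ∎

**Proof of Lemma 4.2.** All items of $R$ have level at least $\varphi$ at all times, so $\varphi$ never decreases. As long as $\theta>\varphi$, every item inserted into $P_\theta$ is still in $R$. Hence no pool receives more than $N+1$ items.

From now on, $\varphi$ and $R$ denote their final values. If $\varphi=0$, every small item was accepted by some pool and none was removed. Then $R=V_{\rm sm}$ and we are done. So assume $\varphi>0$, in which case $|R|=N$.

Consider a small item outside $R$. Either it was rejected by every pool available on its arrival, or it was inserted at a level at most $\varphi$ after all higher pools rejected it. In both cases $P_{2\varphi}$ rejected it. This pool holds at most $N$ items and has width $k+2N$. Lemma A.4(2) gives
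$$\mathrm{opt}(V_{\rm sm}\setminus R)\le2\varphi\,(5+\eta). \tag{5}$$

Next, $b+2(N+1)=k+4N+2\le6N$. By Lemmas A.2 and A.3, the number of items of level $\theta$ in $R\setminus E$ is at most $6N\,\mathrm{opt}(R\setminus E)/\theta$. This step uses the buckets only in the analysis, so it also applies to the pool $P_\varphi$ that has been dropped from memory. Summing over $\theta=\varphi,2\varphi,4\varphi,\dots$,
$$\frac N2\le N-m\le|R\setminus E|\le\frac{12N\,\mathrm{opt}(R\setminus E)}\varphi .$$
Thus $\varphi\le24\,\mathrm{opt}(R\setminus E)$. With (5) and subadditivity,
$$\mathrm{opt}(V_{\rm sm}\setminus E)\le\big(1+48(5+\eta)\big)\,\mathrm{opt}(R\setminus E).\qquad∎$$

**Proof of Theorem 1.5.** By Theorem 3.1, $|S|\le N+2m+D\le4(K+m)$. Combining Lemma 4.1, Theorem 3.1 and Lemma 4.2,
$$\mathrm{opt}(V\setminus E)\le\big(8(2+\log_2D)+241+48\eta\big)\,\mathrm{opt}(S\setminus E).$$
This factor is $O(\log 2d)$. The algorithm holds at most $N+1$ small items at any time, and Lemma 4.1 bounds the number of large items it holds. ∎

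## C Missing Proofs from Section 5

**Proof of Lemma 5.1.** Let $u=\lambda/(\lambda-1)$, so that $u-1=u/\lambda$. Give the $i$-th item of each group the value
$$v_i=\ln\frac{i+u}{i-1+u},$$
and let $f$ be additive. The values $v_i$ decrease with $i$. A whole group is worth $\ln(1+r/u)$.

Let $|S|\le\lambda(K+m)=\mu m$. From each group that has $t$ items in $S$, remove the $\lfloor t/\mu\rfloor$ most valuable of those $t$ items. The resulting set $E$ has at most $|S|/\mu\le m$ items. Since $G>m$, some group is untouched, so
$$\mathrm{opt}(V\setminus E)=\ln(1+r/u).$$

The $j$-th most valuable stored item of a group is worth at most $v_j$. So the surviving stored items of a group are worth at most
$$\sum_{j=\lfloor t/\mu\rfloor+1}^{t}v_j=\ln\frac{t+u}{\lfloor t/\mu\rfloor+u}\le\ln\mu .$$
The last step uses $\lfloor t/\mu\rfloor+u\ge t/\mu+u/\lambda\ge(t+u)/\mu$.

Every feasible set lies within one group, so $\mathrm{opt}(S\setminus E)\le\ln\mu$. The loss is therefore at least $\log_\mu(1+r/u)$. ∎

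**Proof of Lemma 5.2.** The items are the pairs $(x,i)\in\{0,1\}^q\times[r]$, grouped by $x$. There is one knapsack for each $(j,s,z)\in[r]\times[q]\times\{0,1\}$, with costs
$$c_{(j,s,z)}(x,i)=\begin{cases}r&\text{if }x_s\ne z,\\K-r+1&\text{if }x_s=z\text{ and }i=j,\\1&\text{if }x_s=z\text{ and }i\ne j.\end{cases}$$
In the remaining $d-2qr$ knapsacks all costs are $1$.

Group $x$ has load $r^2\le K$ in knapsack $(j,s,z)$ if $x_s\ne z$, and load exactly $K$ otherwise. Its load in the remaining knapsacks is $r\le K$. So every group is feasible.

Now take items $(x,i)$ and $(x',i')$ with $x\ne x'$, and choose $s$ with $x_s\ne x'_s$. In knapsack $(i,s,x_s)$ their costs add up to $(K-r+1)+r>K$. So no feasible set meets two groups. ∎

**Proof of Theorem 1.3.** Take
$$q=\lceil4\log_2d\rceil,\qquad r=\lfloor d/(2q)\rfloor,\qquad K=d^2,\qquad m=d^3 .$$
For $d\ge64$ we have $2q\le d$ and $q\le5\log_2d$, so $r\ge d/(20\log_2d)$. Also $2^q>m$ and $n=r2^q\le2d^5$.

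Lemmas 5.1 and 5.2 give loss at least $\log_\mu T$, where $\mu=\lambda(1+1/d)$ and $T=1+(1-1/\lambda)r\le d$. It remains to note that
$$\log_\lambda T\ge\log_\lambda d-\log_\lambda\log_2d-\log_\lambda\frac{20\lambda}{\lambda-1}$$
and
$$\log_\lambda T-\log_\mu T=\frac{\ln T\cdot\ln(1+1/d)}{\ln\lambda\cdot\ln\mu}\le\frac{\ln d}{d\,\ln^2\lambda}.$$
The last term in each display is $O(1)$, uniformly for $\lambda\ge\lambda_0$. ∎

**Proof of Corollary 1.4.** The first and third rows follow by substituting $\lambda$ into Theorems 1.2 and 1.3, and noting that the loss is at least $1$.

For the second row, apply Theorem 3.2 with $\lambda=2+\log_2K$. There are two cases.

- If $K\ge d$, then $\lambda\ge\log_2d$, so $\log_\lambda D=O(\log d/\log\log d)$.
- If $K<d$, then $\log_\lambda D\le\log_\lambda K$. The same bound follows because $x/\ln(2+x)$ is increasing for $x\ge0$.

Conversely, all parameters of the instances in Theorem 1.3 are polynomial in $d$. On them, a summary of size $\tilde O(K+m)$ has at most $\lambda(K+m)$ items for some $\lambda=(\log d)^{O(1)}$. Its loss is therefore $\Omega(\log d/\log\log d)$. ∎

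**Proof of Proposition 5.3.** In $r$-party set disjointness, the players hold subsets $X_1,\dots,X_r$ of a universe of size $M$. Either the sets are pairwise disjoint, or they have one common element and are otherwise disjoint. Any one-way protocol that distinguishes the two cases with a sufficiently small constant error communicates $\Omega(M/r)$ bits in total [CKS03].

Let $r=\Theta(\log d)$ exceed the loss of the algorithm. Use the system of Lemma 5.2 with $q=\lfloor d/(2r)\rfloor$ and $K=r^2$, and let $f$ be cardinality. The universe is $\{0,1\}^q$. Player $i$ feeds the items $(x,i)$ with $x\in X_i$ to the algorithm and passes its memory to the next player.

If the sets are disjoint, every feasible set of streamed items has at most one item. If they share an element, the optimum is $r$, so the summary contains a feasible set of at least two items. The last player can thus tell the cases apart. Hence the memory has $\Omega(2^q/r^2)=2^{\Omega(d/\log d)}$ bits. ∎
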